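# A 1.999-approximation algorithm for the metric bipartite traveling salesman problem: restocking with capacity one and no spare inventory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the metric bipartite traveling salesman problem, a vehicle of capacity one serves $n$ customers from $n$ depots that hold one item each. The best known approximation ratio has been 2 since the 1990s. We give a deterministic polynomial time algorithm whose tour costs at most $2-1/872$ times the value of the subtour relaxation. More generally, consider routing with restocking, $k$ vehicles of capacity one and any number of depots. If the total inventory equals the total demand, we obtain ratio 1.999 in time $k^{O(k)}$ times a polynomial.

## 1 Introduction

This paper is about vehicle routing with restocking when the depots can run out. Xu, Yang and Zhang [16] considered vehicles of capacity $Q$ that serve customers of unit demand and may reload at any depot. For $Q=2$ and a constant number of depots without a vehicle, they find an optimal solution by completing a constrained forest with a $T$-join. Their depots have unlimited inventory.

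Unlimited inventory matters even for one vehicle of capacity one. Under that assumption, going from customer $u$ to customer $v$ costs $\min_d (c(ud)+c(dv))$. This is again a metric, so the algorithm of Christofides [5] has ratio $3/2$. Suppose instead that the depots together hold exactly as many items as there are customers. The choices of where to reload now compete with each other. The result is the *bipartite traveling salesman problem* (BTSP), also called the 1-delivery TSP, which asks for a shortest tour that alternates between items and customers. It contains the metric TSP, since we can place an item and a customer at every point.

Anily and Hassin [1] gave a $5/2$-approximation for BTSP. Chalasani, Motwani and Rao [4, 3] and Frank, Triesch, Korte and Vygen [9] reached ratio 2 by doubling a degree constrained spanning tree. Tight examples are known even in the Euclidean plane [2]. Larger capacities have seen recent progress [11], but to our knowledge no constant ratio below 2 was known for BTSP in general metrics.

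**Our Contribution** We give a deterministic $(2-1/872)$-approximation for metric BTSP. The guarantee is relative to the subtour relaxation, whose integrality gap is therefore below 2. The result extends, with ratio 1.999, to any fixed number of vehicles. We have not optimized the constant. We do not treat spare inventory or capacities above one.

A tour is a union of two perfect matchings. If some perfect matching costs noticeably less than half the relaxation, then a constrained tree and a $T$-join already beat ratio 2. Otherwise, we look for a nearly minimum matching that also does part of the work of connecting the graph. It must do so at many distance scales at once, and this is the main difficulty. We resolve it by rounding a circulation so that it enters every set of a laminar family of small cuts, while every degree stays bounded by a constant.

Several ingredients come from earlier work. The tree is the one used in [4, 9]. Balancing a Christofides-type solution against a cycle cover with a doubled tree goes back to Frederickson, Hecht and Kim [10]. Our rounding uses the dual growth of Edmonds' branching algorithm [6]. It also uses three ideas from the asymmetric TSP algorithms of Svensson, Tarnawski and Végh [13] and Traub and Vygen [14]: rerouting inside strong components, paths that enter each set of a laminar family at most once, and recursion on the sets such paths miss.

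**Organization** Section 2 defines the problems and collects known results. Section 3 constructs crossing circulations. Section 4 gives the algorithm for BTSP and extends it to several vehicles.

## 2 Preliminaries

Let $D$ be the set of *depots*, $U$ the set of *customers*, and $V=D\cup U$. The cost $c$ is a rational metric on $V$, and distinct vertices may be at distance zero. Edge sets may contain repeated edges, and $+$ denotes their union with multiplicity. For a vector $x$ on the edges, $c(x)=\sum_e c(e)x_e$ and $x(F)=\sum_{e\in F}x_e$. We write $\delta(X)$ for the cut defined by $X$. A $T$*-join* is an edge set whose set of odd degree vertices is $T$.

In a digraph, $\delta^-(X)$ and $\delta^+(X)$ are the arcs entering and leaving $X$. A *circulation* is a non-negative vector $x$ on the arcs with $x(\delta^-(v))=x(\delta^+(v))$ for every vertex $v$. A family of sets is *laminar* if any two members are disjoint or nested.

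**Routes** A *route* is a closed walk in which some visits are marked as *pickups* and some as *deliveries*, so that the two kinds alternate cyclically. A route may have no marks. It may repeat a vertex at no cost, so we can insert an unmarked visit at any of its vertices.

Read the marks of a route starting from an unmarked visit. They form an alternating word of even length, so reversing the direction changes the first letter of a nonempty word. Hence a vehicle of capacity one can drive the route from any of its vertices, starting and ending empty.

**Problem 1 (Restocking with $k$ vehicles)**
INPUT: *Depots $D$, customers $U$, a metric $c$, inventories $b:D\to\mathbb Z_{\ge0}$ with $b(D)=|U|$, and a set $S\subseteq D$ of $k\geq 1$ starting depots.*
OUTPUT: *One route through each depot of $S$, possibly of length zero, such that:*

1. *the pickups are at depots, with $b(d)$ pickups in total at each depot $d$;*
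2. *the deliveries are at customers, with one delivery at each customer;*
3. *the total cost is minimum.*

Suppose $|D|=|U|=n$, and let $G=(D,U,E)$ be the complete bipartite graph between $D$ and $U$. A *tour* is a Hamiltonian cycle of $G$. For $n=1$ it is the doubled edge. This case is trivial, so we assume $n\ge2$.

**Problem 2 (BTSP)**
INPUT: *The graph $G=(D,U,E)$ with $|D|=|U|$, and a metric $c$.*
OUTPUT: *A tour of minimum cost.*

The *subtour relaxation* is

$$\min\left\{c(x) : x\in\mathbb R^E_{\ge0},\ \ x(\delta(v))=2\ \ (v\in V),\ \ x(\delta(X))\ge2\ \ (\emptyset\ne X\subsetneq V)\right\}. \tag{1}$$

It can be solved in polynomial time, and its value is at most the cost of any tour.

**Theorem 2.1 (Edmonds & Johnson [8], Wolsey [15])** *If $x$ is feasible for (1) and $T\subseteq V$ has even size, then a $T$-join in $G$ of cost at most $c(x)/2$ can be found in polynomial time.*

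**Theorem 2.2 (Edmonds [7])** *Suppose $y$ lies in the base polytope of one matroid and in the independent set polytope of another. Then some base of the first matroid is independent in the second and costs at most $c(y)$. It can be found in polynomial time.*

We also use three standard facts, all with polynomial time algorithms [12].

- A feasible minimum cost circulation problem with non-negative costs and integral bounds has an integral optimum.
- An $r$-regular bipartite multigraph is the sum of $r$ perfect matchings.
- For a minimum cost perfect matching $M_0$ of $G$, there are potentials $\pi:V\to\mathbb Q$ with $\pi(V)=c(M_0)$ and $\pi(d)+\pi(u)\le c(du)$ for all $du\in E$.

## 3 Crossing circulation

In this section $H=(N,A)$ is a digraph without loops, with $|N|\ge2$ and arc costs $w\ge0$. We are given a circulation $x$ such that

$$x(\delta^-(v))\le2\quad(v\in N),\qquad x(\delta^-(X))\ge1\quad(\emptyset\ne X\subsetneq N). \tag{2}$$

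A nonempty set $C\subsetneq N$ is *light* if $x(\delta^-(C))\le3$. Fix a laminar family $\mathcal L$ of light sets. A *crossing circulation* is an integral circulation $g$ with $g(\delta^-(C))\ge1$ for every $C\in\mathcal L$.

We will find a crossing circulation with bounded degrees and cost $O(w(x))$. Writing $x$ as an average of integral circulations is not enough, because these may enter a set very rarely and then many times at once. We instead choose a strongly connected subset of each set, inside which flow can be rerouted.

### 3.1 Cores

**Lemma 3.1** *In polynomial time, we can find an arc set $B\subseteq A$, a laminar family $\mathcal W$ of nonempty proper subsets of $N$ containing all singletons, numbers $y_W\ge0$ for $W\in\mathcal W$, and a set $\operatorname{core}(C)\in\mathcal W$ for each $C\in\mathcal L$, such that:*

1. *each $W\in\mathcal W$ induces a strongly connected subgraph of $(N,B)$;*
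2. *$\sum_W y_W\le2w(x)$, and $w(a)\le\sum_{W:a\in\delta^-(W)}y_W$ for every $a\in B$;*
3. *for $K=\operatorname{core}(C)$, we have $K\subseteq C$ and $x(\delta^-(K))\le7/2$, and the arcs from $N\setminus C$ to $K$ have total $x$-value at least $1/2$;*
4. *if $\operatorname{core}(C')\subsetneq\operatorname{core}(C)$, then $C'\subsetneq C$.*

**Proof:** Start with $B=\emptyset$, $y=0$ and residual costs $\bar w=w$. Process the sets of $\mathcal L$ in order of non-decreasing size. While processing $C$, we only add arcs with both ends in $C$ to $B$. Every earlier set is contained in $C$ or disjoint from it, so at this time no arc of $B$ enters or leaves $C$. Hence $C$ contains a strong component $W$ of $(N,B)$ that no arc of $B$ enters.

Let $A'$ be the set of arcs from $C\setminus W$ to $W$.

- If $x(A')\le1/2$, set $\operatorname{core}(C)=W$ and move to the next set.
- Otherwise, let $a\in A'$ minimize $\bar w$, and put $\eta=\bar w(a)$. Increase $y_W$ by $\eta$, decrease $\bar w$ by $\eta$ on all of $A'$, and add $a$ to $B$. Then choose $W$ again for the same $C$.

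The second case always adds a new arc, so it occurs at most $|A|$ times. Let $\mathcal W$ consist of all sets that are a strong component of $(N,B)$ at some time. Strong components only merge, so $\mathcal W$ is laminar and property 1 holds. Every member is a singleton or lies in a set of $\mathcal L$, so it is a proper subset of $N$.

The residual costs stay non-negative. Increasing $y_W$ by $\eta$ decreases $\bar w(x)$ by at least $\eta/2$, so $\sum_Wy_W\le2w(x)$. An arc of $B$ has residual cost zero, and its residual cost decreased only when $y$ increased on a set that it enters. This proves property 2.

Let $K=\operatorname{core}(C)$. It receives at most $1/2$ from $C\setminus K$, at most 3 from $N\setminus C$, and at least 1 in total. This proves property 3.

Finally, if $\operatorname{core}(C')\subsetneq\operatorname{core}(C)$, then $C$ and $C'$ are distinct and intersect, so they are nested. Suppose $C\subsetneq C'$. Then $\operatorname{core}(C')$ is a strong component at a later time and meets $\operatorname{core}(C)$. It therefore contains $\operatorname{core}(C)$, a contradiction. □

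A *core* is a set of the form $\operatorname{core}(C)$. For a core $K$, let $C(K)$ be the largest $C\in\mathcal L$ with $\operatorname{core}(C)=K$. It contains all other such sets. The arcs from $N\setminus C(K)$ to $K$ are the *entry arcs* of $K$, and their total $x$-value is at least $1/2$. By property 4, cores $K'$ and $K$ satisfy

$$K'\subsetneq K\ \Longrightarrow\ C(K')\subsetneq C(K). \tag{3}$$

**Lemma 3.2** *For $W\in\mathcal W$ and $u,v\in W$, we can find in polynomial time a simple path $P(W;u,v)$ from $u$ to $v$ in $(N,B)$ that stays in $W$ and enters each member of $\mathcal W$ at most once.*

**Proof:** Use induction on $|W|$. For a singleton, take the path without arcs. Otherwise, the maximal members of $\mathcal W$ properly contained in $W$ partition $W$. Contract them, and take a simple path in $B$ within $W$ from the part containing $u$ to the part containing $v$. This path visits each part at most once. Complete it inside each visited part by induction. □

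### 3.2 Auxiliary graph

Let $K$ be a core or the whole set $N$. Let $K_1,\dots,K_m$ be disjoint cores properly contained in $K$. The *pieces* of $K$ are the sets $K_i$ and the singletons of the remaining vertices of $K$. An arc is *inner* if it joins two different pieces.

**Lemma 3.3** *In polynomial time, we can find an integral vector $h\ge0$, supported on the inner arcs and on $\delta^-(K)\cup\delta^+(K)$, such that:*

1. *$h(\delta^-(X))=h(\delta^+(X))\le\lceil2x(\delta^-(X))\rceil$ if $X$ is a piece or $X=K$;*
2. *each $K_i$ has an entry arc $a$ with $h_a\ge1$;*
3. *on the inner arcs, the cost of $h$ is at most twice the cost of $x$.*

*The upper bound in property 1 is at most 4 for a singleton and at most 7 for a core.*

**Proof:** We build an auxiliary graph as follows:

1. contract each piece, and contract $N\setminus K$ if it is nonempty, deleting loops and keeping parallel arcs;
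2. split each resulting vertex $X$ into $X^-$, which receives its incoming arcs, and $X^+$, which keeps its outgoing arcs;
3. add an arc from $X^-$ to $X^+$ with capacity $\lceil2x(\delta^-(X))\rceil$;
4. redirect the entry arcs of each $K_i$ to a new vertex, and add an arc from that vertex to $K_i^-$ with lower bound 1.

Inner arcs keep their cost, and all other arcs cost zero. The vector $2x$ extends to a feasible circulation of this graph. Let $h$ be given by an integral circulation of minimum cost. For $X=K$, property 1 follows from $x(\delta^-(N\setminus K))=x(\delta^-(K))$. The other claims hold by construction, by (2) and by Lemma 3.1. □

We now build $g$, starting from $g=0$. A vertex is *used* if it is incident to an arc in the support of the current $g$. We run the procedure in Figure 3.1 on $K=N$. The argument $z$ is not needed in this first call, because no arc enters or leaves $N$.

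```
CROSS(K, z)
  K_1,…,K_m ← the maximal sets among the cores that are properly
              contained in K and have no used vertex
  h ← the vector of Lemma 3.3
  add to g the restriction of h to the inner arcs
  for each unit of h on an arc uv entering K:  add P(K; z, v) to g
  for each unit of h on an arc uv leaving K:   add P(K; u, z) to g
  for i = 1,…,m:
      z_i ← the head of an entry arc a of K_i with h_a ≥ 1
      for each unit of h on an arc uv entering K_i:  add P(K_i; v, z_i) to g
      for each unit of h on an arc uv leaving K_i:   add P(K_i; z_i, u) to g
  for i = 1,…,m:
      CROSS(K_i, z_i)
```

Figure 3.1. The rounding procedure

We call $K_1,\dots,K_m$ the *targets* of the call. The paths $P(K;\cdot,\cdot)$ are its *boundary paths*, and the paths $P(K_i;\cdot,\cdot)$ are its *target paths*. By Lemma 3.3, a call adds at most 14 boundary paths, and at most 14 target paths in each target. It only adds arcs with both ends in $K$, so calls on disjoint sets do not affect each other. There are at most $|\mathcal L|+1$ calls, and the running time is polynomial.

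**Lemma 3.4** *The final vector $g$ is a crossing circulation.*

**Proof:** We first check that each call adds a circulation. The vector $h$ is balanced at every vertex of $K$ outside the targets. The target paths move all imbalance in $K_i$ to $z_i$, where it cancels because $h(\delta^-(K_i))=h(\delta^+(K_i))$. Each unit on an arc entering or leaving $K$ is replaced by a boundary path, which moves the end outside $K$ to $z$. These ends cancel because $h(\delta^-(K))=h(\delta^+(K))$.

Say that a vertex *escapes* a set $C$ if its weak component in the support of $g$ contains a vertex outside $C$. This remains true when arcs are added. We claim the following.

(∗) *When a call CROSS$(K,z)$ with $K\ne N$ starts, $z$ is a used vertex of $K$, and every used vertex of $K$ escapes $C(K)$.*

Consider a call on $K$ that is the first call or satisfies (∗), and let $K_i$ be a target. Let $uz_i$ be the chosen entry arc, so $u\notin C(K_i)$. If $u\in K$, this arc is inner and is added to $g$. If $u\notin K$, a boundary path from $z$ to $z_i$ is added, and $z$ escapes $C(K)$, which contains $C(K_i)$ by (3). In both cases $z_i$ becomes used and escapes $C(K_i)$.

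The set $K_i$ had no used vertex before this call. A vertex of $K_i$ that becomes used lies on a target path or on a boundary path. It is therefore connected to $z_i$ or to $z$, and so it escapes $C(K_i)$. This proves (∗).

Next we show by induction on $|K|$ that when the call on $K$ returns, every core $K'\subsetneq K$ has a vertex that escapes $C(K')$. If $K'$ has a used vertex when the call starts, this follows from (∗) and (3). Otherwise $K'$ lies in a target $K_i$. If $K'=K_i$, take $z_i$. If $K'\subsetneq K_i$, apply the induction hypothesis.

Finally, let $C\in\mathcal L$ and $K'=\operatorname{core}(C)$. Since $K'\subseteq C\subseteq C(K')$, some weak component of $g$ meets both $C$ and its complement. As $g$ is an integral circulation, $g(\delta^-(C))\ge1$. □

The recursion can be deep, but only two calls can add arcs entering any one set of $\mathcal W$. This gives both the degree bound and the cost bound.

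**Lemma 3.5** *The final vector $g$ satisfies $w(g)\le86\,w(x)$, and $g(\delta^-(v))\le46$ for all $v\in N$.*

**Proof:** Fix $X\in\mathcal W$. The sets of the calls that properly contain $X$ form a chain

$$N=Y_0\supsetneq Y_1\supsetneq\dots\supsetneq Y_j,$$

where $Y_{i+1}$ is a target of the call on $Y_i$. Every other call is on a set that is disjoint from $X$ or contained in $X$, so it adds no arc entering $X$.

Suppose $i\le j-2$. The set $Y_{i+2}$ has no used vertex when the call on $Y_{i+1}$ starts. By that time the call on $Y_i$ has added all of its own arcs, so none of them is incident to $X$. Thus only the calls on $Y_j$ and, if $j\ge1$, on $Y_{j-1}$ can add arcs entering $X$.

The targets of $Y_j$ are disjoint from $X$ or contained in $X$. A path that enters $X$ is therefore one of the following:

- a boundary path of the call on $Y_{j-1}$;
- a target path of that call inside $Y_j$;
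- a boundary path of the call on $Y_j$.

There are at most 42 such paths, and each enters $X$ at most once. By Lemma 3.1, all paths together cost at most $42\sum_Xy_X\le84\,w(x)$. Each arc is inner in at most one call, so the inner arcs taken from the vectors $h$ cost at most $2w(x)$. This proves the cost bound.

For the degree bound, take $X=\{v\}$. In the call on $Y_j$, the set $\{v\}$ is a piece, so at most 4 units of $h$ enter $v$. In the call on $Y_{j-1}$, each unit of $h$ entering $v$ has its own target path starting at $v$. That path is among the 42 above, and it does not enter $v$ because it is simple. We count the unit in place of the path and obtain $g(\delta^-(v))\le42+4$. □

## 4 Algorithm for BTSP

We return to the graph $G=(D,U,E)$ with $|D|=|U|=n$. Let $x$ be an optimal solution of (1), and let $L=c(x)$. We first show how to assemble a tour.

**Lemma 4.1** *Two routes with a common vertex can be merged into one route with the same marks, the same visited vertices and the same total cost. Consequently, let $M$ and $M'$ be perfect matchings of $G$, and let $Z$ be an edge set in which all degrees are even. If $M+M'+Z$ is connected, then a tour of cost at most $c(M)+c(M')+c(Z)$ can be found in polynomial time.*

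**Proof:** Start both routes with an unmarked visit at the common vertex. Orient each so that its first mark, if there is one, is a pickup. Their concatenation is a route.

For the second claim, $M+M'$ is a disjoint union of cycles covering $V$, where a doubled edge counts as a cycle. Make each cycle a route by marking a pickup at every depot and a delivery at every customer. Decompose $Z$ into closed walks, and regard them as routes without marks. By connectivity, all these routes can be merged into one. It marks every vertex exactly once, so skipping the unmarked visits gives a tour. By the triangle inequality, this does not increase the cost. □

**Definition** A *constrained tree* is a spanning tree of $G$ in which every customer has degree at most 2.

**Lemma 4.2 (cf. [4, 9])** *A constrained tree $F$ with $c(F)\le L$ can be found in polynomial time. It contains a perfect matching.*

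**Proof:** For $\emptyset\ne X\subsetneq V$, the edges inside $X$ have $x$-value $|X|-x(\delta(X))/2\le|X|-1$. Also $x(E)=2n$. Hence $(1-\frac1{2n})x$ lies in the spanning tree polytope. It also lies in the polytope of the partition matroid that allows two edges at each customer. Theorem 2.2 gives $F$.

The degrees of the customers in $F$ sum to $2n-1$. So one customer has degree 1 and all others have degree 2. Root $F$ at the customer of degree 1. Every customer then has exactly one child, and the edges to these children form a perfect matching. □

Let $M_1\subseteq F$ be this matching, and let $R=F\setminus M_1$. Let $M_0$ be a minimum cost perfect matching, with potentials $\pi$. Define the *reduced cost* $w(du)=c(du)-\pi(d)-\pi(u)\ge0$. Every perfect matching $M$ satisfies $c(M)=c(M_0)+w(M)$, and similarly $L=2c(M_0)+w(x)$. With $\alpha=w(x)$ and $\beta=w(M_1)$, we have

$$c(M_0)=\frac{L-\alpha}2,\qquad c(M_1)=\frac{L-\alpha}2+\beta. \tag{4}$$

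**Lemma 4.3** *Tours of cost at most $2L-\alpha/2$ and at most $2L-\beta$ can be found in polynomial time.*

**Proof:** Let $J$ be a minimum cost $T$-join, where $T$ is the set of odd degree vertices of $R$. Apply Lemma 4.1 to $M_1$ and $M_0$, once with $Z=R+J$ and once with $Z=R+R$. In both cases the sum contains $F$, so it is connected. By Theorem 2.1 and (4), the two costs are at most

$$c(F)+c(M_0)+c(J)\le L+\frac{L-\alpha}2+\frac L2=2L-\frac\alpha2$$

and

$$2c(F)-c(M_1)+c(M_0)\le2L-\beta. \qquad\square$$

It remains to handle the case where $\alpha$ and $\beta$ are both small. Write $M_1=\{d_1u_1,\dots,d_nu_n\}$. Let $H$ be the complete digraph on $N=\{1,\dots,n\}$. The arc $ij$ represents the edge $u_id_j$ and inherits its values of $c$, $w$ and $x$.

Both $x(\delta^-(i))$ and $x(\delta^+(i))$ equal $2-x_{d_iu_i}$, so $x$ is a circulation of $H$. For $\emptyset\ne X\subsetneq N$, the arcs entering or leaving $X$ form a cut of $G$. Their total value is at least 2, and half of it enters $X$. Hence (2) holds. The reduced cost of $x$ in $H$ is at most $\alpha$.

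For $t\ge0$, let $\mathcal P_t$ be the partition of $N$ into the weak components of the arcs $a$ with $c(a)\le t$. Let $\tau$ be the least $t$ with $|\mathcal P_t|=1$. A *cluster* is a part of some $\mathcal P_t$ with $t<\tau$. The clusters form a laminar family of at most $2n$ sets. We apply Section 3 to the family $\mathcal L$ of light clusters. The full algorithm is in Figure 4.1.

```
BIPARTITETOUR(G = (D,U,E), c)
  x ← an optimal solution of (1)
  compute F, M_1, M_0 and the reduced cost w
  add the two tours of Lemma 4.3 to the list of candidates
  g ← the crossing circulation of Section 3 for the light clusters
  G' ← the multigraph with g_ij copies of u_i d_j for each i ≠ j,
       and 46 − g(δ⁻(i)) copies of d_i u_i for each i
  split G' into 46 perfect matchings
  for each of these matchings M:
      R_M ← a minimum cost subset of E such that M_1 + M + R_M is connected
      add the tour of Lemma 4.1 for M_1, M and R_M + R_M to the list
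  return the cheapest tour in the list
```

Figure 4.1. The algorithm for BTSP

By Lemma 3.5, all multiplicities in $G'$ are non-negative. Since $g$ is a circulation, $G'$ is 46-regular. The algorithm is therefore well defined, and it runs in polynomial time.

### 4.1 Number of light clusters

Let $\nu$ be the minimum cost of an edge set whose addition makes $M_1$ connected. Kruskal's algorithm selects exactly $|\mathcal P_t|-1$ edges of cost greater than $t$. The set $R$ is one feasible choice. Hence

$$\nu=\int_0^\tau(|\mathcal P_t|-1)\,dt\ \le\ L-c(M_1). \tag{5}$$

For $t<\tau$, let $\ell_t$ be the number of light clusters in $\mathcal P_t$.

**Lemma 4.4** $\displaystyle\int_0^\tau\ell_t\,dt\ge\frac{3\nu-L}2$.

**Proof:** An arc between two parts of $\mathcal P_t$ costs more than $t$. A light part receives $x$-value at least 1, and any other part receives more than 3. Therefore

$$x(\{e\in E:c(e)>t\})\ \ge\ \ell_t+3(|\mathcal P_t|-\ell_t)\ =\ 3|\mathcal P_t|-2\ell_t.$$

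Integrate over $0\le t<\tau$. The integral of the left side is at most $L$, and the integral of $|\mathcal P_t|$ is at least $\nu$ by (5). □

**Lemma 4.5** *One of the 46 tours built from $G'$ costs at most $2L-(L-341\alpha-6\beta)/184$.*

**Proof:** We average over the 46 matchings $M$. By Lemma 3.5, their total reduced cost is at most $w(g)+46\beta\le86\alpha+46\beta$. So the average of $c(M)$ is at most $c(M_1)+86\alpha/46$.

For $t<\tau$, let $q_t(M)$ be the number of parts of $\mathcal P_t$ entered by an arc of $M$. When the arcs of $M$ are added, each such part is merged with at least one other part. At most $|\mathcal P_t|-q_t(M)/2$ components remain. As in (5), Kruskal's algorithm gives

$$2c(R_M)\le2\nu-\int_0^\tau q_t(M)\,dt.$$

By Lemma 3.4, every light cluster is entered by an arc of one of the matchings. Hence $\sum_Mq_t(M)\ge\ell_t$. By Lemma 4.4, the average of $c(M_1)+c(M)+2c(R_M)$ is at most

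$$2c(M_1)+\frac{86\alpha}{46}+2\nu-\frac{3\nu-L}{92}.$$

This expression increases with $\nu$. By (4) and (5), we may replace $\nu$ by $L-c(M_1)=(L+\alpha)/2-\beta$. We obtain

$$2L+\frac{172\alpha}{92}-\frac{L/2+3\alpha/2-3\beta}{92}=2L-\frac{L-341\alpha-6\beta}{184}. \qquad\square$$

**Theorem 4.6 (Main Theorem)** *There is a deterministic polynomial time algorithm for metric BTSP that returns a tour of cost at most $2-\frac1{872}$ times the value of the subtour relaxation (1).*

**Proof:** By Lemmas 4.3 and 4.5, the algorithm in Figure 4.1 returns a tour of cost at most $2L-\max\{\sigma_1,\sigma_2,\sigma_3\}$, where

$$\sigma_1=\frac\alpha2,\qquad\sigma_2=\beta,\qquad\sigma_3=\frac{L-341\alpha-6\beta}{184}.$$

We have $682\sigma_1+6\sigma_2+184\sigma_3=L$. The three coefficients sum to 872, so some $\sigma_i$ is at least $L/872$. □

In particular, the integrality gap of (1) is at most $2-1/872$. We finish with the case of several vehicles.

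**Theorem 4.7** *Problem 1, with $k$ vehicles of capacity one and total inventory equal to total demand, has a deterministic 1.999-approximation algorithm. It runs in time $k^{O(k)}$ times a polynomial in the input size.*

**Proof:** Replace each depot $d$ by $b(d)$ depots with one item each, all at the location of $d$. At each $s\in S$, add a *dummy pair* consisting of one such depot and one customer. Let $V'$ be the resulting vertex set. Let each vehicle of an optimal solution serve its dummy pair before it leaves. This gives $k$ disjoint tours that cover $V'$, each containing one dummy pair, with total cost at most $\mathrm{OPT}$.

Let $j=30000k$. Take a minimum spanning tree of the complete graph on $V'$ and delete its $k-1+j$ most expensive edges, or all edges if there are fewer. Call the resulting components *blocks*. There are at most $k+j$ of them. After the first $k-1$ deletions we have a cheapest spanning forest with $k$ components, which costs at most $\mathrm{OPT}$. Hence every edge that remains at the end costs at most $\mathrm{OPT}/j$.

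As long as a remaining edge joins two different tours, merge them through two copies of that edge, using Lemma 4.1. This happens fewer than $k$ times, so the resulting tours cost at most $(1+1/15000)\,\mathrm{OPT}$. Their vertex sets partition $V'$ into at most $k$ unions of blocks. Each part has equally many depots and customers and contains a dummy pair, and no dummy pair is separated.

The algorithm tries all partitions with these properties, of which there are at most $k^{k+j}$. It applies Theorem 4.6 to each part and keeps the cheapest result. The cost is at most

$$\left(2-\frac1{872}\right)\left(1+\frac1{15000}\right)\mathrm{OPT}\le1.999\,\mathrm{OPT}.$$

It remains to remove the dummy pairs. Regard each tour as a route on the original locations. Cut it at the two dummy marks at $s$, and delete these marks. Each of the two resulting closed walks through $s$ has an alternating word of even length, so it is a route. Merge the two at $s$ by Lemma 4.1, and repeat for the other dummy pairs. Every final route passes through a starting depot of its own, and the remaining vehicles stay where they are. □
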